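# The worst-case convergence rate of Gibbs sampling for Dirichlet process mixtures with bounded kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the systematic scan Gibbs sampler for a Dirichlet process mixture with $n$ observations and scale parameter $M$. Suppose that the kernel is at most $J$ and that each observation has prior predictive density at least $m$. Petrone, Roberts and Rosenthal (1998) proved uniform ergodicity, with a mixing time bound of $\exp(n\log n+O(n))$ when $M$ and $J/m$ are fixed. We determine the growth of the largest mixing time $T$ that these hypotheses allow, for fixed $\kappa=J/m>1$. When $M$ is fixed, $\log T=n\log\kappa+(1+o(1))\sqrt{(\kappa-1)n\log n}$. When $M$ grows at least linearly in $n$, we find $T$ up to polynomial factors. It changes from exponential to polynomial at $M=(\kappa-1)n$.

*Key words and phrases:* Dirichlet process, Gibbs sampler, bounding chain, mixing time.

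## 1 Introduction.

Posterior distributions in Dirichlet process mixture models are commonly explored with the Gibbs sampler of Escobar (1994), or with the variant due to MacEachern (1994) and Bush and MacEachern (1996). Neal (2000) gives a survey. The basic convergence theorem for these chains is that of Petrone, Roberts and Rosenthal (1998, Theorem 1). Suppose that the kernel is bounded by $J$ and that the prior predictive density of each of the $n$ observations is at least $m$. Let $M$ be the scale parameter and put $\kappa=J/m$. They show that after $k$ sweeps, from any start, the total variation distance to the posterior is at most
$$(1-q^n)^k,\qquad q=\frac{M}{M+\kappa(n-1)}.$$
This calls for about $q^{-n}$ sweeps. That number is superexponential in $n$ for fixed $M$, and is still exponential when $M=cn$, however large $c$ is. They obtain a polynomial bound for the random scan when the kernel does not depend on the parameter, and leave sharper general bounds open.

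We know of no published improvement under the same hypotheses. Khare and Zhou (2009) give sharp rates for Pólya urn chains without a likelihood. For finite mixtures, Tosh and Dasgupta (2014) prove lower bounds on mixing times, and Ascolani, Manildo and Zanella (2025) derive scaling limits in the prior case. Franzolini and Gaffi (2026) bound the cost per iteration of Dirichlet process slice samplers.

In this paper we find the optimal form of the theorem (Section 3). We introduce a ratio $\Lambda$ of two normalising constants and show that Escobar's sampler mixes in $O(\Lambda\, n\log n)$ sweeps (Theorem 1). After a change of the kernel at a single point, which leaves the posterior unaltered, there is a lower bound that matches up to a factor polynomial in $n$ and $\kappa/M$ (Theorem 2). We then evaluate the worst case $T$ over all kernels, data and starting points, for fixed $\kappa>1$ (Theorem 3):

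- For fixed $M$, $\log T=n\log\kappa+(1+o(1))\sqrt{(\kappa-1)n\log n}$.
- For $M=cn$ with $0<c<\kappa-1$, $T$ is exponential in $n$, and we determine it up to polynomial factors.
- For $M\ge(\kappa-1)n$, $T$ is polynomial in $n$.

If $M\ge cn$ with $c>\kappa-1$, the random scan needs only $O(n\log n)$ single updates (Theorem 4). We also give upper bounds for MacEachern's variant (Theorem 5), and some examples (Section 4).

Our main tool is a bounding chain with a symbol for "unknown", a device due to Huber (1998) and Häggström and Nelander (1999). Mukhopadhyay and Bhattacharya (2012) use bounding chains of another kind for perfect simulation of mixtures. The new observation here is that the bounding chain is itself an urn Gibbs sampler. Once the unknown symbol is given prior mass one, this sampler mixes rapidly whatever the bounded kernel.

## 2 The Markov chains.

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. Let $G_0$ be a non-atomic probability measure on a standard Borel space $\Theta$, and let $G$ be a Dirichlet process with parameter $\alpha=MG_0$. Given $G$, draw $\theta_1,\dots,\theta_n$ independently from $G$, and then draw each $x_i$ independently from $f(\cdot\mid\theta_i)$. We assume throughout that
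$$f(x_i\mid\theta)\le J\quad\text{and}\quad\int f(x_i\mid\theta)\,G_0(d\theta)\ge m>0\qquad\text{for all }i\text{ and }\theta.\tag{1}$$
Write $\kappa=J/m$, $f_i=f(x_i\mid\cdot)/J$ and $p_i=G_0(f_i)$, so that $0\le f_i\le1$ and $p_i\ge1/\kappa$. Only the $f_i$ matter below. Any such functions arise from a kernel: take $x_i=i$ and $f(i\mid\theta)=f_i(\theta)/n$, and put the remaining probability at $0$.

For $S\subseteq[n]$ define a measure on $\Theta^S$ by
$$W_S(d\theta_S)=\prod_{i\in S}f_i(\theta_i)\Big(\alpha+\sum_{j\in S,\ j<i}\delta_{\theta_j}\Big)(d\theta_i).$$
By exchangeability of the Pólya urn (Blackwell and MacQueen, 1973), any other ordering of $S$ gives the same measure. Let $Z_S$ be its total mass, with $Z_\emptyset=1$ and $Z=Z_{[n]}$. The posterior distribution of $(\theta_1,\dots,\theta_n)$ is $\pi=W_{[n]}/Z$. With $M^{(n)}=M(M+1)\cdots(M+n-1)$, the marginal density of the data is $J^nL$, where
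$$L=Z/M^{(n)}=\mathbf E\prod_{i=1}^nG(f_i).$$

**Algorithm A.** The update $P_i$ redraws $\theta_i$ from its full conditional,
$$\frac{1}{a_i(\theta)}\,f_i\cdot\Big(\alpha+\sum_{j\ne i}\delta_{\theta_j}\Big),\qquad a_i(\theta)=\alpha(f_i)+\sum_{j\ne i}f_i(\theta_j)\ \ge\ \frac M\kappa .$$
Each $P_i$ is reversible with respect to $\pi$. One sweep of the systematic scan is $P=P_1\cdots P_n$, and one step of the random scan is $P_{\rm RS}=n^{-1}\sum_iP_i$.

**Algorithm B.** One iteration $P_{\rm B}$ is a sweep of Algorithm A, followed by a draw from $\pi$ conditional on the partition of $[n]$ into groups of equal values (Algorithm 2 of Neal, 2000).

**The starred samplers.** The definitions of $W_S$ and of Algorithm A also make sense when the base measure has atoms. Adjoin a point $*$ to $\Theta$ and set $f_i(*)=1$ for every $i$. For $\beta\in\{0,1\}$, let $Q_\beta$ be the sweep of Algorithm A with base measure $\alpha+\beta\delta_*$. Write $\underline{*}=(*,\dots,*)$. Under $Q_0$ the set $\Theta^n$ is absorbing. Let $\tau$ be the number of sweeps that $Q_0$ takes to reach it from $\underline{*}$.

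Suppose that $\alpha$ is replaced by $\alpha+\delta_\vartheta$, where $\vartheta\in\Theta\cup\{*\}$. On the set where exactly the coordinates in $U\subseteq S$ equal $\vartheta$, the measure $W_S$ then becomes
$$|U|!\ \prod_{i\in U}f_i(\vartheta)\ W_{S\setminus U},\tag{2}$$
as one sees by ordering $U$ last. Hence the posterior $\pi^+$ for the base measure $\alpha+\delta_*$, which is stationary for $Q_1$, satisfies
$$\pi^+\big|_{\Theta^n}=\frac{\pi}{\Lambda},\qquad\text{where}\quad\Lambda=\frac1Z\sum_{U\subseteq[n]}|U|!\,Z_{[n]\setminus U}.\tag{3}$$

## 3 Results.

Write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$, and $|\nu|$ for the total mass of a measure $\nu$. Put
$$\Delta_k=\sup_{\mu_0}\|\mu_0P^k-\pi\|,\qquad t_{\rm mix}=\min\{k:\Delta_k\le1/4\}.$$
We use two standard coupling facts (Lindvall, 1992). First, two probability measures that dominate a common measure of mass $\varepsilon$ are within distance $1-\varepsilon$. Second, if the $l$-step laws of a chain from any two starting points have this property, then after $k$ steps the chain is within $(1-\varepsilon)^{\lfloor k/l\rfloor}$ of stationarity.

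We begin by showing that a star can stand for an unknown value.

**Lemma 1** *For $\beta\in\{0,1\}$, $\theta\in\Theta^n$ and measurable $A\subseteq\Theta^n$,*
$$P^k(\theta,A)\ge Q_\beta^k(\underline{*},A).$$
*In particular $\Delta_k\le\mathbf P(\tau>k)$. The same holds if $\alpha$ has atoms, and for any fixed order of the scan.*

**Proof.** Say that $\xi$ covers $\theta$ if $\xi_j\in\{\theta_j,*\}$ for all $j$. Suppose that it does, and that coordinate $i$ is to be updated. Let $d$ be the number of stars among the $\xi_j$ with $j\neq i$, and put
$$\nu=f_i\cdot\Big(\alpha+\sum_{j\ne i,\ \xi_j\ne*}\delta_{\xi_j}\Big).$$
The new $\xi_i$ has law $(\nu+(d+\beta)\delta_*)/(|\nu|+d+\beta)$. Since $f_i\le1$, the law of the new $\theta_i$ dominates $\nu/(|\nu|+d)$, and hence also $\nu/(|\nu|+d+\beta)$. So the two updates can be coupled in such a way that $\xi$ still covers $\theta$. As $\underline{*}$ covers every $\theta$, the inequality follows.

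Taking $\beta=0$, both $\mu_0P^k$ and $\pi=\pi P^k$ dominate the restriction of $Q_0^k(\underline{*},\cdot)$ to $\Theta^n$. This restriction has mass $\mathbf P(\tau\le k)$. ◇

**Lemma 2** *For every starting point $\xi$ and any fixed order of the scan,*
$$\|Q_1^k(\xi,\cdot)-\pi^+\|\le n(1-1/n)^k.$$

**Proof.** Apply Lemma 1 to $Q_1$ itself, using a second symbol $\circ$ with $f_i(\circ)=1$. It is then enough to bound the probability that some $\circ$ is present after $k$ sweeps of the sampler on $\Theta\cup\{*,\circ\}$ with base measure $\alpha+\delta_*$, started from $(\circ,\dots,\circ)$.

Since $f_i(*)=f_i(\circ)$, this chain can be generated in two stages. First run the chain in which the two symbols are merged. This is the $Q_1$ chain started from $\underline{*}$. Then restore the labels in order of time, as follows. Suppose that an update makes coordinate $i$ a symbol while $d\le n-1$ other coordinates are symbols. Choose uniformly among $d+1$ parents, namely those $d$ coordinates and the atom $\delta_*$, and give coordinate $i$ the label of its parent.

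Condition on the merged path, and let $u_j$ be the conditional probability that coordinate $j$ is currently $\circ$. An update at $i$ sets $u_i$ either to $0$ or to a value at most
$$\frac d{d+1}\max_ju_j\le\Big(1-\frac1n\Big)\max_ju_j.$$
Thus $\max_ju_j$ never increases, and each sweep multiplies it by at most $1-1/n$. A union bound over the coordinates completes the proof. ◇

**Theorem 1** *Assume (1), and let $N=\lceil n\log 4n\rceil$. Then $P^{2N}(\theta,\cdot)\ge\pi/(2\Lambda)$ for all $\theta$. Consequently,*
$$\Delta_k\le\Big(1-\frac1{2\Lambda}\Big)^{\lfloor k/2N\rfloor}\qquad\text{and}\qquad t_{\rm mix}\le8N\Lambda.$$
*Moreover,*
$$\Lambda\le\frac{1+n/M}{L}\le\Big(1+\frac nM\Big)\kappa^ne^{(\kappa-1)n/M}.\tag{4}$$

**Proof.** We have $n(1-1/n)^N\le1/4$. By Lemma 2, $Q_1^N(\underline{*},\cdot)\ge g\pi^+$ for some function $g$ with $0\le g\le1$ and $\pi^+(g)\ge3/4$. Each update is reversible with respect to $\pi^+$. Hence $(g\pi^+)Q_1^N$ has density $\widetilde Q_1^Ng$ with respect to $\pi^+$, where $\widetilde Q_1$ is the sweep in reverse order. Lemma 2 for that order gives $\widetilde Q_1^Ng\ge\pi^+(g)-1/4\ge1/2$. (This doubling argument goes back to Aldous and Diaconis, 1987.) Therefore $Q_1^{2N}(\underline{*},\cdot)\ge\pi^+/2$.

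Lemma 1 with $\beta=1$, together with (3), now gives the minorisation. The bounds on $\Delta_k$ and $t_{\rm mix}$ follow, because $\Lambda\ge1$ implies $\lceil2\Lambda\log4\rceil\le4\Lambda$.

For (4), note that $\Lambda Z$ is the normalising constant for the base measure $\alpha+\delta_*$. It is therefore at most $(M+1)^{(n)}=(1+n/M)M^{(n)}$, which is the first inequality.

Next write $G=\gamma/\gamma(\Theta)$, where $\gamma$ is a gamma process with shape measure $\alpha$ (Ferguson, 1973). Since $\log(1+tf_i)\ge f_i\log(1+t)$ for $t\geq0$,
$$\mathbf Ee^{-t\gamma(f_i)}=\exp\Big(-M\int\log(1+tf_i)\,dG_0\Big)\le(1+t)^{-M/\kappa}.$$
The right side is the Laplace transform of a gamma variable with shape $M/\kappa$. The formula $\log y=\int_0^\infty(e^{-t}-e^{-ty})\,dt/t$ then gives $\mathbf E\log\gamma(f_i)\ge\psi(M/\kappa)$, where $\psi$ is the digamma function. Using $\psi'(x)\le x^{-1}+x^{-2}$, we obtain
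$$\mathbf E\log G(f_i)\ge\psi(M/\kappa)-\psi(M)\ge-\log\kappa-(\kappa-1)/M.$$
Finally, $\log L\ge\sum_i\mathbf E\log G(f_i)$ by Jensen's inequality. ◇

We next show that the dependence on $\Lambda$ cannot be improved. The extra hypothesis below can always be arranged by changing the $f_i$ at one point, and this does not affect $\pi$, $\kappa$ or $\Lambda$.

**Theorem 2** *Assume (1), and suppose that some $\vartheta\in\Theta$ has $f_i(\vartheta)=1$ for all $i$. Then $\Delta_k=\mathbf P(\tau>k)$ for every $k$, and*
$$t_{\rm mix}\ge\max\Big\{1,\ \frac{3M(\Lambda-1)}{4\kappa n^2}\Big\}.$$

**Proof.** Since $G_0(\{\vartheta\})=0$, we may identify $\vartheta$ with $*$, and then $P$ is $Q_0$. States containing a star have $\pi$-measure zero. So $\Delta_k$ is at least the probability that a star survives $k$ sweeps, from any initial distribution. With Lemma 1 this gives $\Delta_k=\mathbf P(\tau>k)$, and in particular $t_{\rm mix}\ge1$.

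Let $\sigma$ be the measure that vanishes on $\Theta^n$ and equals $(|U|-1)!\,W_{[n]\setminus U}$ on states whose set of stars is $U\ne\emptyset$. By (3), $|\sigma|\ge(\Lambda-1)Z/n$. Let $\sigma_i$ be the part of $\sigma$ with $U=\{i\}$. Since $Z=\int a_i\,dW_{[n]\setminus\{i\}}$, we have $|\sigma_i|=Z_{[n]\setminus\{i\}}\le\kappa Z/M$.

Consider the states whose stars outside coordinate $i$ form a given nonempty set $V$. On these states $\sigma$ factorises as
$$(|V|-1)!\,W_{[n]\setminus(V\cup\{i\})}\ \otimes\ \Big[f_i\cdot\Big(\alpha+\sum_{j\notin V\cup\{i\}}\delta_{\xi_j}\Big)+|V|\,\delta_*\Big](d\xi_i).$$
The bracket is proportional to the law of the update at $i$. So this update preserves $\sigma-\sigma_i$, while it sends $\sigma_i$ into $\Theta^n$.

Start the chain from $\sigma$ and kill it when it enters $\Theta^n$. By induction the surviving measure is always at most $\sigma$, so an update at $i$ kills mass at most $|\sigma_i|$. After $k$ sweeps,
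$$\Delta_k\ge1-\frac{kn\cdot\kappa Z/M}{|\sigma|}\ge1-\frac{k\kappa n^2}{M(\Lambda-1)}.\qquad◇$$

**Remark.** The same proof shows that, under these hypotheses, the random scan needs at least $3M(\Lambda-1)/(4\kappa n)$ updates.

It remains to find how large $\Lambda$ can be. The next lemma is effective for large $M$, and the one after it for small $M$.

**Lemma 3** *Assume (1), and suppose that $\eta=\kappa(M+n)/M^2<1$. Put*
$$\rho_j=\frac{\kappa j}{(M+j)(1-\eta)}.$$
*Then $\sum_{i\in S}Z_{S\setminus\{i\}}\le\rho_{|S|}Z_S$ for every $S\subseteq[n]$. Hence*
$$\mathbf E_\pi\sum_{i=1}^n\frac1{a_i}\le\rho_n\qquad\text{and}\qquad\Lambda\le\sum_{k=0}^n\ \prod_{j=n-k+1}^n\rho_j.\tag{5}$$

**Proof.** Fix $S$ with $|S|=j\ge1$, and let $\lambda=1+j/M$. In this proof $\theta_S$ has law $W_S/Z_S$, and $a_i=\alpha(f_i)+\sum_{l\in S\setminus\{i\}}f_i(\theta_l)$. We claim that, for $U\subseteq S$,
$$\frac{Z_{S\setminus U}}{Z_S}\ge\mathbf E\prod_{i\in U}\frac1{a_i},\qquad\text{with equality if }|U|=1.\tag{6}$$
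To see this, order $S$ with $U$ last. The factor of $W_S$ belonging to $i\in U$ has total mass $b_i\le a_i$, where $b_i$ depends only on earlier coordinates. Integrating out the coordinates in $U$ from last to first gives $\int\prod_{i\in U}b_i^{-1}\,dW_S=Z_{S\setminus U}$. If $U=\{i\}$, then $b_i=a_i$. This proves (6).

Now add to $S$ one more coordinate, with likelihood identically $1$. If it is ordered last, the total mass is $(M+j)Z_S$. If it is ordered first, the total mass can be computed from (2). Equating the two expressions and using (6),
$$\lambda=\int\sum_{U\subseteq S}|U|!\prod_{i\in U}f_i(\vartheta)\,\frac{Z_{S\setminus U}}{Z_S}\,G_0(d\vartheta)\ \ge\ \mathbf E\int_0^\infty e^{-w}\prod_{i\in S}\Big(1+\frac{wf_i(\vartheta)}{a_i}\Big)dw,$$
where on the right $\vartheta\sim G_0$ is independent of $\theta_S$. Regard $w$ as an independent exponential variable with mean $\lambda$. The inequality becomes
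$$\mathbf E\Big[e^{-(1-1/\lambda)w}\prod_{i\in S}\big(1+wf_i(\vartheta)/a_i\big)\Big]\le1.$$
Apply Jensen's inequality, and then use $\log(1+y)\ge y-y^2/2$, $f_i^2\le f_i$, $a_i\ge M/\kappa$ and $\mathbf Ew^2=2\lambda^2$. This gives
$$\lambda-1\ge\sum_{i\in S}\mathbf E\log\Big(1+\frac{wf_i(\vartheta)}{a_i}\Big)\ge\lambda\Big(1-\frac{\kappa\lambda}M\Big)\sum_{i\in S}p_i\,\mathbf E\frac1{a_i}.$$
Here $\kappa\lambda/M\le\eta$, $p_i\ge1/\kappa$ and $(\lambda-1)/\lambda=j/(M+j)$. So $\sum_{i\in S}\mathbf E(1/a_i)\le\rho_j$. By the equality case of (6), this proves the first assertion and the first part of (5).

Finally, $\Lambda Z$ is the sum of $Z_{[n]\setminus\{i_1,\dots,i_k\}}$ over all $k\geq 0$ and all sequences of distinct indices $i_1,\dots,i_k$. Summing over $i_k,\dots,i_1$ in turn gives the second part of (5). ◇

**Lemma 4** *Fix $\kappa>1$ and $M_0>0$. As $n\to\infty$, uniformly over models satisfying (1) with $M_0\le M\le n$,*
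$$\log\Lambda\le n\log\kappa+(1+o(1))\sqrt{(\kappa-1)n\log n}+O(M\log n).$$

**Proof.** By (4) it suffices to bound $-\log L$. Let $r=\lceil\sqrt{(\kappa-1)n/\log n}\,\rceil$ and $\varepsilon=1/\log n$.

By Sethuraman (1994), $G=\sum_jw_j\delta_{\vartheta_j}$ with $w_j=V_j\prod_{l<j}(1-V_l)$, where the $\vartheta_j\sim G_0$ and the $V_j\sim{\rm Beta}(1,M)$ are all independent. Writing $R_j=1-w_1-\dots-w_j$, the density of $(w_1,\dots,w_r)$ is
$$\frac{M^rR_r^{M-1}}{R_1\cdots R_{r-1}}\ge M^rR_r^{M-1}.$$
Discard all atoms after the $r$-th, and substitute $w_j=(1-R_r)\omega_j$ with $\omega$ in the probability simplex. We get
$$L\ge M^rB(M,n+r)\int\Phi(\omega)\,d\omega_1\cdots d\omega_{r-1},\qquad\Phi(\omega)=\mathbf E\prod_{i=1}^n\sum_{j=1}^r\omega_jf_i(\vartheta_j).$$
The beta function satisfies $B(M,n+r)\ge\Gamma(M)(M+n+r)^{-M}$, and $\Gamma(M)\ge1/2$.

Let $\Omega=\{\omega:\max_j\omega_j\le(1+\varepsilon)/r\}$. A uniform point of the simplex is obtained by normalising $r$ independent standard exponential variables, and it lies in $\Omega$ if they all fall in $[1,1+\varepsilon]$. The simplex has volume $1/(r-1)!$, so $\Omega$ has volume at least $(\varepsilon e^{-2}/r)^r$.

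Fix $\omega\in\Omega$ and put $Y_i=p_i^{-1}\sum_j\omega_jf_i(\vartheta_j)-1$. Then $\mathbf EY_i=0$, $|Y_i|\le\kappa$ and
$$\mathbf EY_i^2\le\frac{1-p_i}{p_i}\sum_j\omega_j^2\le\frac{(\kappa-1)(1+\varepsilon)}r.$$
Let $A=\{\max_i|Y_i|\le\varepsilon\}$. Hoeffding's inequality gives $\mathbf P(A^c)\le2ne^{-\varepsilon^2r/\kappa^2}=o(1/n)$, and so $\mathbf E(\sum_iY_i\mid A)=o(1)$. On $A$ we have $\log(1+Y_i)\ge Y_i-Y_i^2/(2(1-\varepsilon)^2)$. By Jensen's inequality conditional on $A$,
$$\log\Phi(\omega)\ge-n\log\kappa-(1+o(1))\frac{(\kappa-1)n}{2r}.$$
Altogether,
$$-\log L\le n\log\kappa+(1+o(1))\frac{(\kappa-1)n}{2r}+r\log r+O(r\log\log n+M\log n).$$
The second and third terms are each $(\frac12+o(1))\sqrt{(\kappa-1)n\log n}$, and $r\log\log n$ is of smaller order. ◇

We can now state the main result. Let $T(n,M,\kappa)$ be the supremum of $t_{\rm mix}$ over all models and data satisfying (1) with the given $n$, $M$ and $\kappa$. Define
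$$\Psi=\int_0^n\log^+\frac{\kappa t}{M+t}\,dt.$$
Thus $\Psi=0$ if $M\ge(\kappa-1)n$, and otherwise
$$\Psi=n\log\frac{\kappa n}{M+n}+M\log\frac{\kappa M}{(\kappa-1)(M+n)}.\tag{7}$$

**Theorem 3** *Fix $\kappa>1$, $M_0>0$ and $c>0$. As $n\to\infty$, $T=T(n,M,\kappa)$ satisfies the following.*

*(a) Uniformly in $M\ge M_0$, $\ \log T=\Psi+O(n^{2/3}\log n)$.*

*(b) Uniformly in $M\ge cn$, $\ \log T=\Psi+O(\log n)$.*

*(c) For fixed $M$, $\ \log T=n\log\kappa+(1+o(1))\sqrt{(\kappa-1)n\log n}$.*

*(d) Along a sequence $M=M_n\ge M_0$, $T$ is bounded by a polynomial in $n$ if and only if $((\kappa-1)n-M_n)^+=O(\sqrt{n\log n})$.*

**Proof.** The integrand defining $\Psi$ is nondecreasing and lies in $[0,\log\kappa]$. Hence
$$e^\Psi\le\max_{0\le k\le n}\ \prod_{j=n-k+1}^n\frac{\kappa j}{M+j}\le\kappa e^\Psi.\tag{8}$$

*Upper bounds.* If $\eta<1$, then Theorem 1, (5) and (8) give
$$T\le8N(n+1)\kappa(1-\eta)^{-n}e^\Psi.$$
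For $M\ge cn$ we have $n\eta=O(1)$, which gives the upper bound in (b). For $M\ge n^{2/3}$ we have $n\eta=O(n^{2/3})$, which gives the upper bound in (a) in that range. For $M_0\le M\le n^{2/3}$ it follows from Theorem 1, Lemma 4 and
$$\Psi\ge n\log\kappa-\int_0^n\log(1+M/t)\,dt\ge n\log\kappa-M-M\log(1+n/M).$$
Theorem 1 and Lemma 4 also give the upper bound in (c).

*Lower bounds in (a) and (b).* Let $G_0$ be uniform on $\Theta=[0,1]$. Set $f_i=1/\kappa$ on $[0,1)$ and $f_i(1)=1$. Then $Z_S=\kappa^{-|S|}M^{(|S|)}$, so by (8)
$$\Lambda=\sum_{k=0}^n\ \prod_{j=n-k+1}^n\frac{\kappa j}{M+j-1}\ge e^\Psi.\tag{9}$$
Theorem 2 gives $\log T\ge\Psi-O(\log n)$, uniformly in $M\ge M_0$.

*Lower bound in (c).* Keep $\Theta$, $G_0$ and $f_i(1)=1$. Let $b=\lceil n/\kappa\rceil$ and $\kappa_n=n/b$, so that $\kappa_n\le\kappa$ and $\kappa_n\to\kappa$. Cut $[0,1)$ into equal intervals, one for each subset of $[n]$ of size $b$. On each interval let $f_i$ be $1$ if $i$ belongs to the subset, and $0$ otherwise. Then $p_i=1/\kappa_n\ge1/\kappa$, and for $C\subseteq[n]$,
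$$G_0\Big(\prod_{i\in C}f_i\Big)=\prod_{l=0}^{|C|-1}\frac{(b-l)^+}{n-l}\le\kappa_n^{-|C|}\exp\Big(-\frac{(\kappa_n-1)|C|(|C|-1)}{2n}\Big).$$
Now $L$ is the expected product of these integrals over the blocks $C$ of the partition generated by the prior urn. If there are $D$ blocks, then $\sum_C|C|^2\ge n^2/D$. Also $\kappa_n^{-n}\le e^\kappa\kappa^{-n}$. Therefore
$$L\le e^{2\kappa}\kappa^{-n}\sum_{d=1}^n\mathbf P(D=d)\exp\Big(-\frac{(\kappa_n-1)n}{2d}\Big).$$

For $d\le\sqrt n/\log n$, the exponential is at most $\exp(-\frac12(\kappa_n-1)\sqrt n\log n)$. For larger $d$, recall that $D-1$ is a sum of independent Bernoulli variables with means $M/(M+j)$, $1\le j<n$. So, uniformly in such $d$,
$$\mathbf P(D=d)\le\frac{(M(1+\log n))^{d-1}}{(d-1)!}\le\exp\big(-(\tfrac12-o(1))\,d\log n\big).$$
Since $\frac{(\kappa-1)n}{2d}+\frac{d\log n}2\ge\sqrt{(\kappa-1)n\log n}$ for every $d$, we conclude that
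$$L\le\kappa^{-n}\exp\big(-(1-o(1))\sqrt{(\kappa-1)n\log n}\big).$$
The term $U=[n]$ in (3) gives $\Lambda\ge n!/(M^{(n)}L)\ge n^{-O(1)}/L$. Theorem 2 completes the proof of (c).

*Part (d).* For $M<(\kappa-1)n$, formula (7) says that $\Psi/(M+n)$ is the Kullback–Leibler divergence of the Bernoulli law with mean $n/(M+n)$ from that with mean $1/\kappa$. The means differ by
$$x=\frac{(\kappa-1)n-M}{\kappa(M+n)}.$$
By Pinsker's inequality and the chi-square bound, the divergence lies between $2x^2$ and $\kappa^2x^2/(\kappa-1)$. So $\Psi$ is of exact order $\big(((\kappa-1)n-M)^+\big)^2/n$. Now (d) follows from (b) and the lower bound $\log T\ge\Psi-O(\log n)$. ◇

**Remark.** The lower bounds do not depend on null sets. Replace the point $1$ by an interval of prior mass $\varepsilon$ on which every $f_i$ equals $1$. Then (1) still holds. As $\varepsilon\to0$, the updates (uniformly in the state) and the posterior converge in total variation to those for $\varepsilon=0$. The lower bounds on $t_{\rm mix}$ therefore persist for all sufficiently small $\varepsilon$, depending on $n$.

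Above the threshold the random scan is much faster than Theorem 1 suggests. A direct contraction argument based on $a_i\ge M/\kappa$ would require $M>\kappa n$. To reach $(\kappa-1)n$, we combine Lemma 3 with coupling to a stationary copy, a method of Hayes and Vigoda (2006).

**Theorem 4** *Assume (1), and suppose that $\eta<1$ and $\rho=\rho_n<1$ in Lemma 3. Let $l=\lceil\frac{2n}{1-\rho}\log\frac{8n}{1-\rho}\rceil$. Then for every $\mu_0$,*
$$\|\mu_0P_{\rm RS}^k-\pi\|\le\Big(1-\frac{1-\rho}4\Big)^{\lfloor k/l\rfloor}.$$
*In particular, for fixed $\kappa$ and $c>\kappa-1$, the random scan mixes in $O(n\log n)$ updates whenever $M\ge cn$.*

**Proof.** Suppose that $\theta$ and $\zeta$ differ in $H$ coordinates. Their updates at $i$ have laws proportional to $\nu+\nu_1$ and $\nu+\nu_2$, where $\nu$ is common to both and $b=\max(|\nu_1|,|\nu_2|)\le H$. Both laws dominate $\nu/(|\nu|+b)$. They can therefore be coupled so as to differ with probability at most $b/(|\nu|+b)\le H/a_i(\zeta)$.

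Couple in this way a chain started at $\theta$ with a stationary chain $(\zeta^t)$, updating the same coordinate in both. Let $H_t$ be the number of disagreements, and let $s=\sum_i1/a_i$. Then
$$\mathbf E(H_{t+1}\mid\text{past})\le H_t\Big(1-\frac{1-s(\zeta^t)}n\Big).$$
So $H_t\exp\big(\sum_{u<t}(1-s(\zeta^u))/n\big)$ is a supermartingale.

Let $A$ be the event that $l^{-1}\sum_{u<l}s(\zeta^u)\le(1+\rho)/2$. By (5) and Markov's inequality, $\mathbf P(A)\ge(1-\rho)/2$. The supermartingale gives
$$\mathbf P(A,\ H_l>0)\le ne^{-l(1-\rho)/(2n)}\le(1-\rho)/8.$$
The measure $\mathbf P(A,\ \zeta^l\in\cdot)$ does not depend on $\theta$. We have shown that $P_{\rm RS}^l(\theta,\cdot)$ dominates it after removal of mass at most $(1-\rho)/8$. Hence the $l$-step laws from any two starting points dominate a common measure of mass at least $(1-\rho)/4$.

For the last assertion, note that $\eta\to0$ and $\rho\le\kappa/(1+c)+o(1)$, where $\kappa/(1+c)<1$. ◇

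By (9) and the remark after Theorem 2, the random scan can take exponential time when $M=cn$ with $0<c<\kappa-1$. So its threshold is also exactly $(\kappa-1)n$.

The coupling of Lemma 1 does not apply to Algorithm B, since redrawing a group's value involves all members of the group. We can still transfer the rate in $L^2(\pi)$, by a projection argument like that of Gaitonde and Mossel (2024). Recall that $q=M/(M+\kappa(n-1))$.

**Theorem 5** *Assume (1). If under $\mu_0$ the $\theta_i$ are independent with laws $f_iG_0/p_i$, then*
$$\|\mu_0P_{\rm B}^k-\pi\|\le q^{-n/2}\exp\Big(-\frac k{16n^3N^2\Lambda}\Big).$$
*For arbitrary $\mu_0$,*
$$\|\mu_0P_{\rm B}^k-\pi\|\le\Big(1-\frac{M}{M+n}\,e^{-n}L\Big)^k.$$

**Proof.** Let $h\in L^2(\pi)$ have mean zero, and run Algorithm A in stationarity for $2N$ sweeps. By Theorem 1, the mean square change in $h$ is at least $\|h\|_2^2/\Lambda$. For a single update at $i$, the mean square change is $2\|h-P_ih\|_2^2$. The Cauchy–Schwarz inequality over the $2Nn$ updates gives
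$$\|h\|_2^2\le8nN^2\Lambda\sum_i\|h-P_ih\|_2^2.$$
Put $h_0=h$ and $h_i=P_ih_{i-1}$. The $P_i$ are orthogonal projections, so
$$\|h-P_ih\|_2^2\le\|h-h_i\|_2^2\le n\sum_{j=1}^n\|h_j-h_{j-1}\|_2^2=n\big(\|h\|_2^2-\|h_n\|_2^2\big).$$
Hence $\|h_n\|_2^2\le\big(1-(8n^3N^2\Lambda)^{-1}\big)\|h\|_2^2$.

A sweep takes the density $1+h$ with respect to $\pi$ to $1+h_n$. The remaining step of Algorithm B is one more orthogonal projection. The given $\mu_0$ is $\pi$ conditioned on all values being distinct. That event has probability
$$\frac{\prod_iMp_i}Z\ge\prod_i\frac{Mp_i}{Mp_i+n-1}\ge q^n.$$
So $\|d\mu_0/d\pi-1\|_2\le q^{-n/2}$, and the first bound follows.

For the second bound, keep in the update at $i$ only the terms $\alpha$ and $\delta_{\theta_j}$ with $j<i$, and use $a_i\le M+n-1$. This gives
$$P(\theta,\cdot)\ge\frac{M^{(n)}L}{(M+n-1)^n}\,\pi\ge\frac M{M+n-1}\,\frac{(n-1)!}{(n-1)^{n-1}}\,L\,\pi\ge\frac M{M+n}\,e^{-n}L\,\pi.$$
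The remaining step of Algorithm B preserves $\pi$, so $P_{\rm B}$ satisfies the same minorisation. ◇

For fixed $M$ and $\kappa>1$, it follows from Lemma 4 and its proof that Algorithm B mixes in $\kappa^{n+o(n)}$ iterations from the independent start, and in $(e\kappa)^{n+o(n)}$ iterations from any start. Both bounds improve on the $q^{-n}$ of Petrone, Roberts and Rosenthal (1998, Theorem 3).

## 4 Examples.

**(a) Binomial mixtures.** Suppose that each $x_i$ counts the successes in $\ell$ trials and that $G_0$ is uniform on $[0,1]$. We may take $J=1$ and $m=1/(\ell+1)$. For fixed $\ell$, Algorithm A then mixes in polynomial time for all data once $M\ge\ell n$.

For a numerical comparison, let $\ell=1$, $n=100$ and $M=150$. Then $q^{-n}=2.32^{100}>10^{36}$. On the other hand $\rho_n=9/11$, so (5) gives $\Lambda\le11/2$, and Theorem 1 gives $t_{\rm mix}\le26400$.

**(b) Gaussian location mixtures.** Take the kernel $N(\theta,1)$ and $G_0=N(0,v)$, and suppose that $|x_i|\le R$ for all $i$. Then (1) holds with
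$$\kappa=\sqrt{1+v}\,\exp\Big(\frac{R^2}{2(1+v)}\Big).$$
The upper bounds in Theorem 3 therefore hold uniformly over such data.

**(c) Nearly constant kernels.** Theorem 2 of Petrone, Roberts and Rosenthal (1998) treats constant kernels, for which $\kappa=1$. Fix $M$ and let $\kappa\ge1$ vary with $n$. By Theorem 1, $T(n,M,\kappa)$ is polynomially bounded if $\kappa=1+O(\log n/n)$. This allows kernels that vanish on sets of positive prior mass. The condition is also necessary: the term $k=n$ in (9) gives $\Lambda\ge\kappa^nn!/M^{(n)}$, and Theorem 2 applies.

## 5 Final remarks.

Theorem 3 describes what can be deduced about Algorithm A from $n$, $M$ and $J/m$ alone. By Theorem 2, the worst case occurs when the chain starts at a parameter value that suits every observation but has negligible prior mass. The distance to stationarity is then exactly the probability that this value is still present.

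The extremal kernels were constructed for the purpose, and a particular smooth model may mix much faster. For Algorithm B we have proved only upper bounds, and we do not know its worst-case rate. The case of random $M$ or $G_0$ also remains to be studied.

## References

[1] Aldous, D. and Diaconis, P. (1987). Strong uniform times and finite random walks. *Adv. Appl. Math.* **8**, 69–97.

[2] Ascolani, F., Manildo, P. and Zanella, G. (2025). A fast non-reversible sampler for Bayesian mixture models. arXiv:2510.03226.

[3] Blackwell, D. and MacQueen, J.B. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* **1**, 353–355.

[4] Bush, C.A. and MacEachern, S.N. (1996). A semiparametric Bayesian model for randomised block designs. *Biometrika* **83**, 275–285.

[5] Escobar, M.D. (1994). Estimating normal means with a Dirichlet process prior. *J. Amer. Statist. Assoc.* **89**, 268–277.

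[6] Ferguson, T.S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1**, 209–230.

[7] Franzolini, B. and Gaffi, F. (2026). Complexity bounds for Dirichlet process slice samplers. arXiv:2602.00878.

[8] Gaitonde, J. and Mossel, E. (2024). Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136.

[9] Häggström, O. and Nelander, K. (1999). On exact simulation of Markov random fields using coupling from the past. *Scand. J. Statist.* **26**, 395–411.

[10] Hayes, T.P. and Vigoda, E. (2006). Coupling with the stationary distribution and improved sampling for colorings and independent sets. *Ann. Appl. Probab.* **16**, 1297–1318.

[11] Huber, M. (1998). Exact sampling and approximate counting techniques. *Proc. 30th ACM Symposium on Theory of Computing*, 31–40.

[12] Khare, K. and Zhou, H. (2009). Rates of convergence of some multivariate Markov chains with polynomial eigenfunctions. *Ann. Appl. Probab.* **19**, 737–777.

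[13] Lindvall, T. (1992). *Lectures on the Coupling Method.* Wiley, New York.

[14] MacEachern, S.N. (1994). Estimating normal means with a conjugate style Dirichlet process prior. *Comm. Statist. Simulation Comput.* **23**, 727–741.

[15] Mukhopadhyay, S. and Bhattacharya, S. (2012). Perfect simulation for mixtures with known and unknown number of components. *Bayesian Anal.* **7**, 675–714.

[16] Neal, R.M. (2000). Markov chain sampling methods for Dirichlet process mixture models. *J. Comput. Graph. Statist.* **9**, 249–265.

[17] Petrone, S., Roberts, G.O. and Rosenthal, J.S. (1998). A note on convergence rates of Gibbs sampling for nonparametric mixtures. Technical Report No. 9809, Department of Statistics, University of Toronto.

[18] Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* **4**, 639–650.

[19] Tosh, C. and Dasgupta, S. (2014). Lower bounds for the Gibbs sampler over mixtures of Gaussians. *Proc. 31st International Conference on Machine Learning*, PMLR **32**, 1467–1475.
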